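\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Width at Which Bad Basins Disappear\\ from ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How wide must a ReLU network be before its loss surface has no traps? On $N$ samples in dimension $d$, one hidden layer of $O(N/d)$ neurons can fit any labels, while $N$ neurons are known to remove all spurious valleys. One may hope that on typical data the valleys disappear near the first of these widths. We prove that they disappear exactly at the second. Let the inputs be Gaussian, with $d^5\le N\le e^{o(d)}$. With high probability, a network with $N-1$ neurons has a sub-optimal basin, and hence a spurious valley, simultaneously for all label vectors outside finitely many hyperplanes. If the labels are any bounded function of the inputs plus Gaussian noise, such basins exist at every width from $1$ to $N-1$, and their loss is essentially that of the zero network.
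\end{abstract}

\section{Introduction}

A network with $d$ inputs and $m$ hidden neurons has about $md$ parameters. On $N$ samples, it can therefore be called wide in two senses. When $m$ is a constant multiple of $N/d$, it can fit arbitrary labels \cite{baum,bubeck}. When $m\ge N$, a non-increasing path leads from every point to a global minimum \cite{venturi,nguyen}. The two widths differ by a factor of order $d$. Where, between them, does the landscape become benign?

Li, Ding and Sun \cite{lds} described the benefit of width as a phase transition from having sub-optimal basins to having none. They excluded such basins for $m\ge N$ and constructed examples for $m<N$. Two questions remained. First, their examples use labels designed for the purpose, and they ask whether narrow networks have bad basins when both the activation and the labels are prescribed. Second, their transition does not apply to ReLU. A basin in their sense is compact, which the rescaling symmetry of ReLU forbids at every width. For ReLU one has to factor out this symmetry, or to consider spurious valleys.

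For ReLU, the available evidence points in two directions. Specially built datasets have spurious valleys up to width $N-2d+2$ \cite{sharif}. For generic data, however, most activation regions contain no bad differentiable local minimum once $m$ is of order $N/d$ \cite{karhadkar}, and for random data gradient methods succeed near that width \cite{daniely,mz}. This suggests that the condition $m\ge N$ might be needed only for adversarial data.

We show that it is needed for typical data, down to the last neuron.

\subsection{Main Contributions}

We study one-hidden-layer ReLU networks with hidden biases and the quadratic loss. The inputs are Gaussian, and $d^5\le N\le e^{o(d)}$. The following statements hold with high probability.

\begin{itemize}
\item The transition width is exactly $N$ for \emph{almost every label vector at once} (Theorem~\ref{thm:labels}). The labels may be chosen after the inputs are seen. This answers the question of \cite{lds} for ReLU and generic labels on such inputs. It also closes the gap between $N-2d+2$ and $N$, which to our knowledge was open even for designed data.

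\item For labels given by any bounded target function plus Gaussian noise, spurious valleys exist \emph{if and only if} $m<N$ (Theorem~\ref{thm:widths}). At the bottom of the valleys we find, the network has learned essentially nothing, although it may have about $d$ times more parameters than samples.

\item The proof does not design the data. It shows that random data already contain many neurons that are held in place by the kinks of ReLU, and that these neurons generate a cone close to a half-space. Each facet of this cone gives basins at width $N-1$.
\end{itemize}

\subsection{Paper Organization and Notation}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:idea} explains the argument. Sections~\ref{sec:pos} and~\ref{sec:neg} contain the proofs, and Section~\ref{sec:concl} concludes.

We write $[N]=\{1,\dots,N\}$ and $e_n$ for the coordinate vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a random variable, $\|\cdot\|_{L^K}$ is its $L^K$ norm. For $U\subseteq[N]$, we identify $\R^U$ with the vectors supported on $U$, and $y_U$ is the projection of $y$ onto $\R^U$. ``With high probability'' means with probability tending to one as $d\to\infty$.

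\section{Related Works and Discussions}\label{sec:related}

\textbf{Width at least $N$.} At this width, Li, Ding and Sun \cite{lds} exclude bad basins for every continuous activation and depth. Venturi, Bandeira and Bruna \cite{venturi} exclude spurious valleys for one hidden layer, and Nguyen \cite{nguyen} does so for a class of deep networks. The positive half of our transition is theirs.

\textbf{Lower bounds on the width.} The closest result is that of Sharifnassab, Salehkaleybar and Golestani \cite{sharif}. They construct training sets with $N\ge m+2d-2$ on which a ReLU network has a local minimum with no descent path. The example of \cite{lds} at width $N-1$ designs both the activation and the labels. Christof \cite{christof} obtains spurious valleys for suitable labels when some label vectors cannot be fitted. In our Theorem~\ref{thm:labels} every label vector can be fitted, and almost every one has a spurious valley.

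\textbf{Mild over-parameterization.} Soudry and Carmon \cite{soudry} and Karhadkar et al.\ \cite{karhadkar} show, in different settings, that differentiable local minima are typically global when $md\ge N$. Our results are consistent with theirs. At the minima we construct, every neuron lies on $d$ kinks, so these points are invisible to an analysis of the interiors of activation regions.

\textbf{Other bad local minima.} Non-strict bad local minima occur at all widths \cite{yunsmall}, so they do not distinguish narrow networks from wide ones. Population losses can also have spurious minima \cite{safran,zimmermann}. The role of non-differentiable minima was emphasized by Laurent and von Brecht \cite{laurent}, and our locking condition is a strict form of the usual optimality condition at a kink; see \cite{yuntest}. Wang, D\'iaz and Jiang \cite{wang} recently showed that sampling can create sharp spurious minima in nonsmooth problems with benign population landscapes.

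\textbf{Techniques.} To find a structure in random data, we plant it and show that the planting barely changes the distribution. This idea comes from random constraint satisfaction \cite{aco,kz}. Second-moment calculations over a hidden Gaussian direction appear in \cite{dks}. We also use the Hoeffding decomposition \cite{hoeffding}.

\section{Settings and Main Theorems}\label{sec:main}

Let $x_1,\dots,x_N\in\R^d$ be the inputs and $y\in\R^N$ the labels. Put $\tilde x_n=(x_n,1)$ and $\sigma(a)=\max\{a,0\}$. A neuron $w\in\R^{d+1}$, whose last coordinate is its bias, has the feature vector
\[
\phi(w)=\big(\sigma(\ip{w}{\tilde x_n})\big)_{n\in[N]}.
\]
The empirical loss at width $m$ is
\[
E_m(v,W)=\frac12\Big\|y-\sum_{j=1}^m v_j\phi(w_j)\Big\|^2 .
\]
As in \cite{lds}, there is no output bias.

\begin{definition}
A \emph{spurious valley} is a connected component of a set $\{E_m<a\}$ on which the infimum of $E_m$ exceeds its global infimum. A \emph{sub-optimal basin} is a strict, non-global local minimum of $E_m$ restricted to $\|w_1\|=\dots=\|w_m\|=1$.
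\end{definition}

The normalization only removes the rescaling symmetry, and a sub-optimal basin always gives a spurious valley. Indeed, strictness forces every $v_j\ne0$. Take a compact neighborhood of the basin on which the $|v_j|$ are bounded below and the basin is the unique minimizer. Let $a$ be the minimum of $E_m$ on its boundary. Consider its preimage under the loss-preserving map $(v_j,w_j)\mapsto(v_j\|w_j\|,w_j/\|w_j\|)$. This preimage meets $\{E_m<a\}$ in a nonempty set that is relatively open and closed, so it contains a spurious valley.

The \emph{transition width} $m^*$ of a dataset is the least $m$ such that there is no spurious valley at any width $m$ or larger.

\subsection{Positive Results}

The inputs are in \emph{general position} if $N>d$ and any $d+1$ of them are affinely independent. Both parts of the next statement are known \cite{venturi,bubeck}.

\begin{proposition}\label{prop:pos}
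Let the inputs be in general position, and let $y$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item If $m\ge N$, then $E_m$ has no spurious valley and no sub-optimal basin.
\item If $m\ge4\lceil N/d\rceil$, then $\min E_m=0$.
\end{enumerate}
\end{proposition}

\subsection{Negative Results}

\begin{assumption}\label{ass}
The inputs are independent draws from a non-degenerate Gaussian distribution on $\R^d$. The sample size $N=N(d)$ satisfies $N\ge d^5$ and $\log N=o(d)$.
\end{assumption}

\begin{theorem}[Almost all labels]\label{thm:labels}
Fix $\varepsilon\in(0,1)$. Under Assumption~\ref{ass}, the following holds with high probability over the inputs. There is a finite union of hyperplanes $\mathcal H\subset\R^N$ such that, for every $y\notin\mathcal H$ and every $m$ with $\varepsilon N\le m\le N-1$, the loss $E_m$ has a sub-optimal basin, although $\min E_m=0$.
\end{theorem}

For a standard regression model we reach all widths and determine the height of the basins.

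\begin{theorem}[All widths]\label{thm:widths}
Fix $F\ge0$ and $\tau>0$. Let $y_n=f(x_n)+\tau\xi_n$, where $f:\R^d\to[-F,F]$ is measurable and the $\xi_n$ are independent standard Gaussians, independent of the inputs. Under Assumption~\ref{ass}, with high probability, for every $1\le m\le N-1$ the loss $E_m$ has a sub-optimal basin at which
\[
E_m\ge\tfrac12\|y\|^2-N^{-12}.
\]
\end{theorem}

\begin{corollary}
Under Assumption~\ref{ass}, with high probability, $m^*=N$ for Lebesgue-almost every $y$. For the labels of Theorem~\ref{thm:widths}, with high probability, $E_m$ has a spurious valley if and only if $m<N$.
\end{corollary}

Table~\ref{tab} summarizes the three phases.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Width & Zero loss attainable & Spurious valleys\\
\hline\hline
$1\le m<4\lceil N/d\rceil$ & not guaranteed & yes\\
$4\lceil N/d\rceil\le m\le N-1$ & yes & yes\\
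$m\ge N$ & yes & no\\
\hline
\end{tabular}
\caption{The landscape in the setting of Theorem~\ref{thm:widths}.}\label{tab}
\end{table}

\section{Main Idea and Proof Sketch}\label{sec:idea}

\subsection{First Idea: Kinks Can Cancel the Extra Parameters}

Suppose that the hyperplane of a neuron passes through $d$ inputs. For suitable residuals, every rotation or translation of this hyperplane increases the loss at first order. We call such a neuron \emph{locked}. Only its output weight is free, so $N-1$ locked neurons behave like a linear model that is one dimension short.

The difficulty is that locking depends on the residual, and the residual depends on all the neurons. We break this circle by choosing a reference residual $z$ first. We then look for neurons locked by $z$ whose signed features generate a cone close to the half-space $\{\ip{\cdot}{z}\ge0\}$. Every facet of this cone has a normal close to the direction of $z$. Projecting $y$ onto the nearest facet therefore produces $N-1$ neurons together with a residual that locks them.

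\subsection{Finding Locked Neurons in Random Data}

We use neurons that are active on only $O(d)$ samples. Their hyperplanes lie at distance $t\approx\sqrt{2\log(N/d)}$ from the origin, and there are roughly $t^d$ essentially different ones. Being locked costs a factor $C^{-d}$ in probability. Since $t\to\infty$, locked neurons should be abundant. The proof makes this precise in four steps.

\textbf{Step 1}: A nearly flat cone of locked neurons gives basins.

\textbf{Step 2}: We plant two kinds of locked neurons, with opposite output signs. Their mean features nearly cancel, except on two prescribed samples.

\textbf{Step 3}: The same neurons, with the same means, are present in data where nothing was planted.

\textbf{Step 4}: The resulting two-sample vectors force the cone to be nearly flat.

\section{Formal Proof of Positive Results}\label{sec:pos}

We recall the standard arguments for completeness.

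\begin{proof}[Proof of Proposition~\ref{prop:pos}]
(a) The vectors $\phi(w)$ span $\R^N$: thresholds along a direction that separates the inputs give a triangular basis. If the current features have rank less than $N$, they satisfy a linear relation. Move $v$ along this relation until some $v_j$ in its support vanishes. Then move $w_j$ until $\phi(w_j)$ is outside the span of the other features. The loss is unchanged and the rank has increased. At rank $N$, a linear path in $v$ decreases the loss to zero. The same moves are possible with unit vectors $w_j$.

(b) Split the inputs into $\lceil N/d\rceil$ groups of size at most $d$. For each group, take an affine function $l$ that vanishes on the group and on no other input, and an affine function $a$ that interpolates the labels of the group. For $K\gg K'\gg1$,
\[
\sigma(Kl+K'+a)-\sigma(Kl+K')-\sigma(Kl-K'+a)+\sigma(Kl-K')
\]
equals $a$ on the group and zero on all other inputs.
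\end{proof}

\section{Formal Proof of Negative Results}\label{sec:neg}

An invertible affine change of the inputs is a linear reparameterization of each $w_j$. We may therefore assume $x_n\sim\mathcal N(0,I_d)$. The inputs are almost surely in general position. Constants $c,C>0$ depend only on $F,\tau,\varepsilon$ and may change from line to line, and $d$ is sufficiently large.

\subsection{From Locked Neurons to Basins (Step 1)}

An \emph{atom} is a pair $(s,w)\in\{\pm1\}\times\R^{d+1}$ whose \emph{kink set} $S=\{n:\ip{w}{\tilde x_n}=0\}$ has exactly $d$ elements. Its \emph{active set} is $A=\{n:\ip{w}{\tilde x_n}>0\}$, and its \emph{vector} is $\psi=s\phi(w)$. Up to positive scaling there are finitely many atoms.

For $i\in S$, let $w^{(i)}$ be the vector of least norm such that $\ip{w^{(i)}}{\tilde x_i}=1$ and $\ip{w^{(i)}}{\tilde x_{i'}}=0$ for all other $i'\in S$. We say that $r\in\R^N$ \emph{locks} the atom if
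\begin{equation}\label{eq:lock}
0<s\,c_i(r)<-s\,r_i\quad\text{for all }i\in S,\qquad
c_i(r):=\sum_{n\in A}r_n\ip{w^{(i)}}{\tilde x_n}.
\end{equation}
This condition involves only the coordinates in $S\cup A$, and it is invariant under positive scaling of $r$ or $w$.

\begin{lemma}\label{lem:strict}
Let $(s_j,w_j)$, $j\in[m]$, be atoms with $\|w_j\|=1$ and linearly independent vectors $\psi_j$. Suppose that the orthogonal projection of $y$ onto their span is $\hat y=\sum_ja_j\psi_j$ with all $a_j>0$, and that $r=y-\hat y$ locks each atom. Then $(v_j,w_j)=(s_ja_j,w_j)$ is a strict local minimum of the normalized loss.
\end{lemma}

\begin{proof}
Consider one atom $(s,w)$, and write a nearby vector as $w'=\lambda w+\sum_{i\in S}\eta_iw^{(i)}$. The samples outside $S$ keep their signs, and $\ip{r}{\phi(w)}=0$. Hence
\[
s\ip{r}{\phi(w')}=\sum_{i\in S}\big(s\,c_i(r)\eta_i+s\,r_i\sigma(\eta_i)\big).
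\]
By \eqref{eq:lock}, each term is negative unless $\eta_i=0$. Now let $(v',W')$ be a nearby normalized point with output $\hat y'$. Then
\[
E_m(v',W')-E_m(v,W)=\tfrac12\|\hat y'-\hat y\|^2-\sum_j|v_j'|\,s_j\ip{r}{\phi(w_j')}\ge0 .
\]
Equality forces $W'=W$ and $\hat y'=\hat y$, and then $v'=v$ by linear independence.
\end{proof}

For each linearly independent set of atom vectors, every coefficient of the projection of $y$ onto their span is a nonzero linear functional of $y$. Let $\mathcal H$ be the union of the kernels of all these functionals and of $\{y_1=0\}$. This is a finite union of hyperplanes, and it depends only on the inputs.

\begin{definition}\label{def:frame}
Let $U\subseteq[N]$ and $z\in\R^N$. A \emph{frame} for $(U,z)$ is a set of atoms, with kink sets and active sets inside $U$, that has the following properties.
\begin{enumerate}[label=(F\arabic*)]
\item Every vector $\psi$ of the frame satisfies $\ip{z}{\psi}>0$.
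\item If $0\ne r\in\R^U$ and $\ip{r}{\psi}\ge0$ for all vectors of the frame, then some positive multiple of $r$ is within distance $N^{-6}$ of $z_U$.
\item Every $r$ with $\|r_U-z_U\|\le N^{-6}$ locks every atom of the frame.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:facet}
Suppose that $(U,z)$ has a frame, $y\notin\mathcal H$, and $\ip{y_U}{z_U}>N^{-6}\|y_U\|$. Then some $|U|-1$ atoms of the frame satisfy the hypotheses of Lemma~\ref{lem:strict}. Their residual has $r_U\ne0$, and a positive multiple of $r_U$ is within $N^{-6}$ of $z_U$.
\end{lemma}

\begin{proof}
Let $\mathcal C\subseteq\R^U$ be the polyhedral cone generated by the vectors of the frame. By (F1), $\mathcal C\ne\R^U$. By (F2), every nonzero vector of the dual cone has positive inner product with $y_U$, so $y_U$ is interior to $\mathcal C$.

The largest ball around $y_U$ inside $\mathcal C$ touches a facet at a point $\hat y$. This point is the projection of $y$ onto the span of that facet, and $y_U-\hat y$ is a nonzero inner normal. By (F2) and (F3), $y-\hat y$ locks the whole frame. By Carath\'eodory's theorem, $\hat y$ is a nonnegative combination of $|U|-1$ linearly independent generators of the facet. No coefficient vanishes, because $y\notin\mathcal H$.
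\end{proof}

The rest of the section is devoted to the following existence result.

\begin{proposition}\label{prop:frame}
Let $z_n=f(x_n)+\tau\xi_n$ be distributed as the labels in Theorem~\ref{thm:widths}. With high probability, $([k],z)$ has a frame for every integer $k$ with $\varepsilon N\le k\le N$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Apply Proposition~\ref{prop:frame} to an auxiliary standard Gaussian vector $z$. By Fubini's theorem and Markov's inequality, with high probability over the inputs, its conclusion holds for a set of $z$ of Gaussian measure at least $3/4$. Fix such inputs, a vector $y\notin\mathcal H$, and $U=[m+1]$. Since $y_U\ne0$, the half-space $\{z:\ip{y_U}{z_U}>N^{-6}\|y_U\|\}$ has measure $1/2-o(1)$, so it meets this set. Lemmas~\ref{lem:facet} and~\ref{lem:strict} give a strict local minimum with positive loss. By Proposition~\ref{prop:pos}(b), $\min E_m=0$.
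\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:widths}]
Take $z=y$ and $U=[N]$. Almost surely $y\notin\mathcal H$, and with high probability $\min_n|y_n|\ge N^{-2}$. Lemma~\ref{lem:facet} gives $N-1$ atoms. The norm of their output $\hat y$ is the distance from $y$ to the line through the residual, so $\|\hat y\|\le N^{-6}$.

We now remove atoms one at a time. Suppose that $\hat y$ is in the relative interior of the cone of $m\ge2$ independent atom vectors. Its projection onto the span of a nearest facet lies in that facet. This point is the projection of $y$ onto the span of $m-1$ of the vectors. Its coefficients are positive because $y\notin\mathcal H$, and its norm is at most $\|\hat y\|$. By (F3), the new residual still locks every atom.

Thus Lemma~\ref{lem:strict} applies at every width $m\le N-1$, with loss $\frac12\|y\|^2-\frac12\|\hat y\|^2\ge\frac12\|y\|^2-N^{-12}$. One neuron can be active only at an input of largest norm and fit its label. This gives loss at most $\frac12\|y\|^2-\frac12N^{-4}$, so our minima are sub-optimal.
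\end{proof}

\subsection{Planting a Locked Neuron (Step 2)}

We call $z_n$ the \emph{mark} of the sample $\omega_n=(x_n,z_n)$, and write $\gamma$ for the law of one sample. Set
\[
\alpha=d/N,\qquad \delta=N^{-8},\qquad\theta=N^{-15},\qquad L=10^4,
\]
and define $t>0$ by $e^{-t^2/2}=\sqrt{2\pi}\,t\alpha$. Then $t\to\infty$ and $t^2=o(d)$.

For a unit vector $u$, describe an input by its \emph{height} $h=h_u(x)=t(\ip{u}{x}-t)$ and its projection $\bar x$ onto $u^\perp$. Under $\gamma$, the height has density $\alpha e^{-h-h^2/(2t^2)}$ and is independent of the standard Gaussian vector $\bar x$. Therefore $\gamma(h\ge-1)\le e\alpha$. Moreover, given $\bar x$, the density of $(h,z)$ is at least $c\alpha$ on $[0,5]\times[-L-1,L+1]$.

By standard Gaussian tail bounds, the following event $\mathcal T$ has high probability:
\begin{enumerate}[label=(T\arabic*)]
\item $\|x_n\|\le2\sqrt d$ and $N^{-2}\le|z_n|\le2\tau\sqrt{\log N}$ for all $n$.
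\item The Gram matrix of any two inputs has eigenvalues at least $d/2$.
\item Among the indices $n\le\varepsilon N$, some mark exceeds $\tau\sqrt{\log N}$ and some mark is below $-\tau\sqrt{\log N}$.
\end{enumerate}

Fix $U$ with $|U|\ge\varepsilon N$ and distinct $p,p'\in U$. Call the pair \emph{regular} if its two samples satisfy (T1) and (T2), and $\varrho:=-z_p/z_{p'}\in(0,2]$. In Steps 2 and 3 we condition on the two samples of a regular pair. All estimates are uniform in this pair and in $U$. The samples indexed by $\mathcal I=[N]\setminus\{p,p'\}$ remain independent with law $\gamma$.

Let $u$ be uniformly distributed among the unit vectors with
\[
h_u(x_p)=1/4,\qquad h_u(x_{p'})=\varrho/4 .
\]
By (T2),
\begin{equation}\label{eq:u}
u=u_0+\sqrt{1-\|u_0\|^2}\;\hat u,\qquad\|u_0\|^2\le Ct^2/d=o(1),
\end{equation}
where $u_0$ is fixed and $\hat u$ is uniform on the unit sphere of $\{x_p,x_{p'}\}^\perp$.

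We plant neurons close to $\sigma(h_u(x)-b)$ for the two \emph{offsets} $b=0$ and $b=1$. The samples $p,p'$ are active for $b=0$ and inactive for $b=1$. On the other samples, both neurons will have nearly the same mean profile, which we define now.

Let $\beta$ be the following law of $(h,z)$. The modulus $|z|$ is uniform on $[1,2]$. Independently, $(h,\operatorname{sign}z)$ equals
\[
(2+\upsilon,+),\quad(3+\upsilon,-),\quad(4+\upsilon,+)
\]
with probabilities $0.15$, $0.5$ and $0.35$, where $\upsilon$ is uniform on a short fixed interval $[0,\upsilon_0]$. Then $\int z\,d\beta=0$. Observe that
\[
\tfrac{0.15}{2}-\tfrac{0.5}{3}+\tfrac{0.35}{4}=-\tfrac1{240},\qquad
\tfrac{0.15}{1}-\tfrac{0.5}{2}+\tfrac{0.35}{3}=\tfrac1{60}.
\]
So we can fix $\upsilon_0\in(0,1)$ such that
\[
s_b:=\operatorname{sign}\int\frac{z}{h-b}\,d\beta
\qquad\text{satisfies}\qquad s_1=-s_0\ne0 .
\]
Reflecting $\beta$ in $z$ reverses both signs, and everything below applies to either choice. Put $M_b=\int(h-b)^{-1}d\beta\in[1/5,1]$. Let $M_b^\pm$ be the parts of this integral over $\{\pm z>0\}$, and define the probability measures
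\[
d\mu_b^\pm=\frac{\mathbf 1\{\pm z>0\}}{M_b^\pm\,(h-b)}\,d\beta .
\]

\paragraph{The planted samples.} Given $u$ and $b$, generate $2d+1$ samples as follows.

\begin{enumerate}
\item \emph{Bulk samples.} Choose a target $T\in\{-20,20\}$ and put $\Lambda_0=0$. For $i=1,\dots,d$, draw $(h_i,z_i)$ from $\mu_b^+$ if $\Lambda_{i-1}\le T$ and from $\mu_b^-$ otherwise, and put $\Lambda_i=\Lambda_{i-1}+z_i(h_i-b)$. The increments have modulus in $[1,10]$, so $|\Lambda_d-T|\le10$. In particular $\Lambda_d$ has the sign of $T$. We choose the law of $T$ so that $\E\Lambda_d=0$.

\item \emph{One closing sample.} Its mark $z$ has the sign of $-T$, and $|z|$ is uniform on $[L,L+1]$. Its height is $b+(\ell-\Lambda_d)/z$, where $s_b\ell$ is uniform on $[\delta,2\delta]$. This height exceeds $b$ by an amount in $[9/(L+1),31/L]$.

\item The bulk and closing samples receive independent standard Gaussian projections $\bar x_i=g_i\in u^\perp$. Let $A$ consist of these samples, together with $p,p'$ if $b=0$. Put $R=\sum_{n\in A}z_n$.

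\item \emph{Kink samples.} There are $d$ of them, indexed by $S$. Their heights are uniform on $[b,b+\theta]$, and $-s_bz_i$ is uniform on $[L,L+1]$. Draw $\pi$ uniformly from the set of probability vectors on $S$ with entries in $[\frac1{2d},\frac2d]$. With fresh standard Gaussians $g_i\in u^\perp$, put
\[
\bar x_i=g_i-\sum_{j\in S}\pi_jg_j+\frac1R\sum_{n\in A}z_n\bar x_n\qquad(i\in S).
\]
\end{enumerate}
All draws are independent unless specified otherwise. Since $z_p+\varrho z_{p'}=0$, the construction gives
\begin{equation}\label{eq:balance}
\sum_{n\in A}z_n(h_n-b)=\ell,\qquad
\sum_{n\in A}z_n(\bar x_n,1)=\sum_{i\in S}R\pi_i(\bar x_i,1).
\end{equation}
The first identity makes the neuron almost orthogonal to $z$. The second will lock it.

Let $D$ be the $(d-1)\times(d-1)$ matrix of differences between the first $d-1$ kink projections and the last one. Let $\bar X$ be the matrix of all $2d+1$ planted projections. Call the outcome \emph{good} if, for suitable fixed constants,
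\begin{equation}\label{eq:good}
cd\le s_bR\le\tfrac52d,\qquad\|\bar X\|\le C\sqrt d,\qquad
|\det D|\ge(cd)^{d/2},\qquad\|D^{-1}\|\le N .
\end{equation}
Let $G^b_u$ be the sub-probability law of the planted samples obtained by discarding the outcomes that are not good. Let $\beta_u$ be the law of a sample with $(h,z)\sim\beta$ and an independent standard Gaussian projection. Finally, define functions of $(u,x)$ by
\[
\chi_0=\alpha,\qquad\chi_1=\mathbf 1\{h_u(x)\ge-1\},\qquad
\chi_2=\theta^{-1}\mathbf 1\{b\le h_u(x)\le b+\theta\}.
\]

\begin{lemma}\label{lem:plant}
The following hold uniformly in $u$.
\begin{enumerate}[label=(\alph*)]
\item The total mass of $G_u^b$ is $1-o(1/d)$.
\item The measure $B\mapsto\int\sum_i(h_i-b)\mathbf 1\{\omega_i\in B\}\,dG_u^b$ differs from $(d/M_b)\beta_u$ by a signed measure of total variation at most $31/L+o(1)$.
\item Any $j\ge1$ of the planted samples have, under $G_u^b$, a marginal density with respect to $\gamma^{\otimes j}$ that is at most
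\[
\Xi_j\prod_i\frac{\chi(u,x_i)}{\alpha},\qquad \Xi_j=C^je^{C\sqrt{j\log N}}.
\]
Here $\chi=\chi_2$ for kink samples and $\chi=\chi_1$ for the others.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n_\pm$ be the number of bulk draws from $\mu_b^\pm$. Such a draw changes $\Lambda$ by $\pm3/(4M_b^\pm)$ in conditional expectation.

(a) Fix a small $\eta>0$. Since $|\Lambda_d|\le30$, Azuma's inequality gives $|n_+/M_b^+-n_-/M_b^-|\le\eta d$ outside an event of exponentially small probability. Thus $n_\pm/M_b^\pm=d/M_b+O(\eta d)$. A second application of Azuma's inequality shows that the bulk marks sum to
\[
\frac d{M_b}\int\frac z{h-b}\,d\beta+O(\eta d).
\]
This sum has modulus at most $2d$, and the remaining marks in $A$ contribute $o(d)$. The first condition in \eqref{eq:good} follows.

Condition on all heights and marks, subject to this first condition, and on $\pi$. If $\Gamma$ is the standard Gaussian matrix with columns $g_i$, then
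\begin{equation}\label{eq:gauss}
\bar X=\Gamma(I+a\mathbf 1_S^\top)+g_*\mathbf 1_S^\top,\qquad
\|a\|_\infty\le C/d,\qquad\|g_*\|\le C\sqrt{(\log N)/d}.
\end{equation}
Here $a_i=-\pi_i$ on $S$ and $a_i=z_i/R$ elsewhere, and the fixed vector $g_*$ is the contribution of $p,p'$. Hence $\|\bar X\|\le C\|\Gamma\|+o(\sqrt d)$, and the second condition fails with probability at most $e^{-cd}$.

The matrix $D$ has the law of $\Gamma'(I+\mathbf 1\mathbf 1^\top)^{1/2}$, where $\Gamma'$ is a square standard Gaussian matrix. The modulus of $\det\Gamma'$ is a product of independent chi variables with $1,\dots,d-1$ degrees of freedom. So $\E|\det\Gamma'|^{-1/2}\le C^d d^{-d/4}$, and the third condition fails with probability at most $e^{-d}$ when $c$ is small. The distance from each column of $\Gamma'$ to the span of the others is the modulus of a standard Gaussian. So the last condition fails with probability at most $d^{3/2}/N=o(1/d)$.

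(b) Consider the construction before any outcome is discarded. From $\E\Lambda_d=0$ and $n_++n_-=d$ we get $\E n_\pm=dM_b^\pm/M_b$. The bulk samples therefore contribute exactly $(d/M_b)\beta_u$. The closing sample contributes mass at most $31/L$, and the kink samples at most $d\theta$. By (a), discarding removes mass $o(1)$.

(c) \emph{Heights and marks.} The kink samples contribute independent factors bounded by $\chi_2$. We claim that the heights and marks of the other selected samples have joint density at most $C^j$. Each bulk draw has bounded density given the past, which proves the claim if the closing sample is not selected. Given $T$ and the bulk, the closing sample has density at most $C/\delta$. It is supported where $\sum_{n\in A}z_n(h_n-b)$ lies in a fixed interval of length $\delta$.

If $j>d/2$, the factor $1/\delta=e^{o(d)}$ is absorbed in $C^j$. Otherwise let $i_0$ be the last bulk index that is not selected. Condition on $T$ and the draws before $i_0$, bound the densities of the remaining bulk draws by constants, and integrate over $z_{i_0}$ and then $h_{i_0}\in[2,5]$. The coefficient of $z_{i_0}$ in the sum is at least one, so this integration cancels $1/\delta$. The selected draws before $i_0$ again contribute a constant each. This proves the claim.

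\emph{Projections.} Condition on all heights and marks. We show that on good outcomes the selected projections have density at most $\Xi_j$ relative to the standard Gaussian law.

Suppose first that $j\le c_0d$ for a small constant $c_0$, and condition also on $\pi$. By \eqref{eq:gauss}, the selected columns form a Gaussian matrix $Y$ with independent rows of covariance $\Sigma$. The matrix $\Sigma-I$ has rank at most two and entries $O(1/d)$, so $\|\Sigma-I\|\le Cj/d\le1/2$. The mean $Y_0$ has rank at most one and norm at most $\sqrt j\,\|g_*\|$. Where $\|Y\|\le C\sqrt d$, the logarithm of the density ratio is at most
\[
-\tfrac{d-1}2\log\det\Sigma+\|Y\|\|Y_0\|+\|\Sigma^{-1}-I\|\,\|Y-Y_0\|^2
\le Cj+C\sqrt{j\log N}.
\]

Suppose now that $j>c_0d$. It suffices to bound the joint density ratio of all projections by $C^d$. The non-kink projections are standard Gaussian; condition on them. Describe the kink projections by $D$ and their centroid. Under the standard Gaussian law these are independent, and the centroid is $\mathcal N(0,I/d)$. Under the planted law $D$ has the same distribution, while the centroid is a fixed vector plus $D(1/d-\pi_i)_{i<d}$.

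The domain of $(\pi_i)_{i<d}$ has volume at least $d^{-d}$. Indeed, a sum of $d-1$ independent uniform variables on $[-\frac12,\frac12]$ is symmetric and unimodal, so it lies in $[-\frac12,\frac12]$ with probability at least $1/d$. Given $D$, the planted centroid therefore has density at most $d^d/|\det D|\le C^dd^{d/2}$. On good outcomes its norm is at most $\|\bar X\|/\sqrt d\le C$, and there the density of $\mathcal N(0,I/d)$ is at least $C^{-d}d^{d/2}$. This proves the bound for the projections.

Finally, divide by the conditional density of each $(h_i,z_i)$ under $\gamma$, which is at least $c\alpha$.
\end{proof}

Let $\iota$ be a uniformly random injection of the $2d+1$ planted indices into $U\setminus\{p,p'\}$, independent of $u$. Place the planted samples at these positions, and draw the other samples in $\mathcal I$ from $\gamma$ conditioned on $h_u<-1$. The resulting density with respect to $\gamma^{\otimes\mathcal I}$ is
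\begin{equation}\label{eq:lr}
\mathcal L^b_{u,\iota}=\frac{dG_u^b}{d\gamma^{\otimes(2d+1)}}(\omega_\iota)
\prod_{n\in\mathcal I\setminus\operatorname{im}\iota}\frac{\mathbf 1\{h_u(x_n)<-1\}}{\gamma(h_u<-1)} .
\end{equation}
We take a version that vanishes outside the configurations produced by good outcomes. From now on, $\mathcal L^b_{u,\iota}$ is evaluated at the \emph{actual} data. Put $w_{u,b}=(tu,-t^2-b)$, so that $\ip{w_{u,b}}{\tilde x}=h_u(x)-b$.

\begin{lemma}\label{lem:atom}
Suppose that $\mathcal T$ holds and $\mathcal L^b_{u,\iota}>0$. Then there is an atom with kink and active sets in $U$ that is locked by every $r$ with $\|r_U-z_U\|\le N^{-6}$, and whose vector $\psi^b_{u,\iota}$ satisfies
\[
0<\ip{z}{\psi^b_{u,\iota}}\le3\delta,\qquad
\|\psi^b_{u,\iota}-s_b\phi(w_{u,b})\|_1\le N^{-10}.
\]
\end{lemma}

\begin{proof}
Identify the planted indices with their images under $\iota$. Since $\|D^{-1}\|\le N$, the affine function of $\bar x$ that equals one at a given kink sample and zero at the others has a coefficient vector of norm at most $4dN$. Hence $\|w^{(i)}\|\le N^2$ and $|\ip{w^{(i)}}{\tilde x_n}|\le N^3$. Put
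\[
w=w_{u,b}-\sum_{i\in S}(h_i-b)w^{(i)} .
\]
This vector vanishes on $S$, and $|\ip{w-w_{u,b}}{\tilde x_n}|\le d\theta N^3\le N^{-11}$ for all $n$. Every sample outside $S$ has $|h_n-b|\ge N^{-3}$. So $(s_b,w)$ is an atom with kink set $S$ and active set $A$, and the $\ell_1$ bound holds. The first identity in \eqref{eq:balance} gives $\ip{z}{s_b\phi(w)}=s_b\ell+o(\delta)\in(0,3\delta]$.

Together, the two identities in \eqref{eq:balance} give
\[
\sum_{n\in A}z_n\tilde x_n-\sum_{i\in S}R\pi_i\tilde x_i=\frac{\ell+O(d\theta)}{t}\,(u,0).
\]
Thus $c_i(z)=R\pi_i+O(\delta N^2)$, and $c_i(r)=R\pi_i+o(1)$ whenever $\|r_U-z_U\|\le N^{-6}$. Since $s_bR\pi_i\in[c/2,5]$ and $-s_br_i\ge L-1$, condition \eqref{eq:lock} holds.
\end{proof}

\subsection{The Planted Neurons Are Already Present (Step 3)}

Define functions of the data by
\[
Z^b=\E_{u,\iota}\,\mathcal L^b_{u,\iota},\qquad
\Psi^b=\E_{u,\iota}\big[\mathcal L^b_{u,\iota}\,\phi(w_{u,b})\big]\in\R^U .
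\]
By the choice of $u$,
\begin{equation}\label{eq:pinned}
\Psi^0_p=Z^0/4,\qquad\Psi^0_{p'}=\varrho Z^0/4,\qquad\Psi^1_p=\Psi^1_{p'}=0 .
\end{equation}

\begin{lemma}\label{lem:conc}
With probability at least $1-N^{-5}$ over the samples in $\mathcal I$,
\[
Z^0=1+o(1),\qquad Z^1=1+o(1),\qquad
\sum_{n\in\mathcal I}|M_0\Psi^0_n-M_1\Psi^1_n|\le63/L .
\]
\end{lemma}

\begin{proof}
Fix $b$. Let $V=Z^b$ and $J_0=\emptyset$, or let $V=\Psi^b_n$ and $J_0=\{n\}$ with $n\in\mathcal I$. Write $\E_i$ for integration over $\omega_i$. The Hoeffding decomposition in the variables outside $J_0$ is the orthogonal sum
\[
V=\sum_{J\subseteq\mathcal I\setminus J_0}V_J,\qquad
V_J=\prod_{i\in J}(\mathrm{Id}-\E_i)\prod_{i\in\mathcal I\setminus(J\cup J_0)}\E_i\;V .
\]
Put $j=|J\cup J_0|$.

\emph{A pointwise bound.} We claim that, after enlarging the constant in $\Xi_j$,
\begin{equation}\label{eq:point}
|V_J|\le\Xi_j\sum_{\nu}\E_u\prod_{i\in J\cup J_0}\chi_{\nu_i}(u,x_i),
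\end{equation}
where $\nu$ ranges over the elements of $\{0,1,2\}^{J\cup J_0}$ with at most $d$ entries equal to $2$.

Fix $(u,\iota)$ and apply the operators to \eqref{eq:lr}. An unplanted coordinate outside $J\cup J_0$ integrates to one. An unplanted coordinate in $J$ leaves a factor of modulus at most $\chi_1+C\alpha$. If $J_0=\{n\}$, the term vanishes unless $n$ is planted, and then the extra factor $\sigma(h_u(x_n)-b)$ is at most $5$. For the planted coordinates in $J$, expand the product of the operators $\mathrm{Id}-\E_i$. Each resulting term is a marginal of $G_u^b$. By Lemma~\ref{lem:plant}(c), their sum has modulus at most $\Xi_j\prod(1+\chi/\alpha)$, where the product is over the planted coordinates in $J\cup J_0$. Any $j'$ given coordinates are all planted with probability at most $(C\alpha)^{j'}$, and at most $d$ of them are kink samples. Averaging over $\iota$ proves \eqref{eq:point}.

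\emph{Correlations.} For an even integer $K$ and independent copies $u_1,\dots,u_K$ of $u$,
\begin{equation}\label{eq:replica}
\Big\|\E_u\prod_i\chi_{\nu_i}(u,x_i)\Big\|_{L^K}^K
=\E_{u_1,\dots,u_K}\prod_i\E_x\prod_{l=1}^K\chi_{\nu_i}(u_l,x).
\end{equation}
Suppose that the Gram matrix of the $u_l$ has its spectrum in $[\lambda_-,\lambda_+]$, where $0<\lambda_-\le1\le\lambda_+\le2$. The density of $(\ip{u_l}{x})_l$ at $\zeta\in\R^K$ is at most $(2\pi\lambda_-)^{-K/2}e^{-\|\zeta\|^2/(2\lambda_+)}$. Integrating $\chi_1$ or $\chi_2$ against $e^{-\zeta_l^2/(2\lambda_+)}$ gives at most $Ct^{-1}e^{-t^2/(2\lambda_+)}\le C\alpha^{1/\lambda_+}$. So for each of the three functions $\chi$,
\begin{equation}\label{eq:corr}
\E_x\prod_{l=1}^K\chi(u_l,x)\le\big(C\lambda_-^{-1/2}\alpha^{1/\lambda_+}\big)^K .
\end{equation}

\emph{Terms with $|J|\le30$.} Take $K=100$ and fix $\eta\in(0,1/2)$. By \eqref{eq:u}, the spectrum lies in $[1-\eta,1+\eta]$ except with probability $e^{-c_\eta d}$. On the exceptional event use $\chi\le1/\theta$. Its contribution is smaller than every fixed power of $1/N$, because $\log N=o(d)$. Since $\eta$ is arbitrary and $\Xi_j=N^{o(1)}$ for bounded $j$, we obtain
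\begin{equation}\label{eq:low}
\|V_J\|_{L^K}\le\alpha^jN^{o(1)} .
\end{equation}
Martingale differences $Y_i$ satisfy $\|\sum_iY_i\|_{L^K}^2\le(K-1)\sum_i\|Y_i\|_{L^K}^2$ \cite{rio}. Group the sets $J$ of size $k$ by their largest element, then by the next largest, and so on. Applying the inequality $k$ times gives
\[
\Big\|\sum_{|J|=k}V_J\Big\|_{L^K}\le\alpha^{|J_0|}\big(d/\sqrt N\big)^kN^{o(1)}\qquad(1\le k\le30).
\]
Sum the moduli of these terms over $V=Z^b$ and all $V=\Psi^b_n$. The result has $L^K$ norm at most $d^2N^{-1/2+o(1)}\le N^{-0.1+o(1)}$. By Markov's inequality it exceeds $N^{-0.04}$ with probability at most $N^{-6+o(1)}$.

\emph{Terms with $|J|>30$.} Here we use $K=2$ and $\Xi_j^2\le NC^j$. Orthogonality, \eqref{eq:point} and \eqref{eq:replica} give
\begin{equation}\label{eq:tail}
\Big\|\sum_{|J|>30}V_J\Big\|_{L^2}^2\le
N\sum_{k>30}\frac{(CN)^k}{k!}\max_\nu\,\E_{u,u'}\prod_{i=1}^{k+|J_0|}\kappa_{\nu_i},
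\end{equation}
where $\kappa_\nu=\E_x[\chi_\nu(u,x)\chi_\nu(u',x)]$. Put $q=\ip{u}{u'}$, $\hat q=\ip{\hat u}{\hat u'}$ and $\rho=\sqrt{1-\hat q^2}$. By \eqref{eq:u}, we have $q=\hat q+o(1)$ and $1-q^2\ge\rho^2/2$. The density of $\hat q$ is at most $C\sqrt d\,\rho^{d-5}$. With a small constant $\rho_0$, split the expectation into three regions.

\textbf{Case 1}: $|\hat q|\le1/10$. By \eqref{eq:corr}, every $\kappa_\nu\le C\alpha^{1.8}\le CN^{-1.44}$. The contribution to \eqref{eq:tail} is at most $N^{-10}$.

\textbf{Case 2}: $|\hat q|>1/10$ and $\rho\ge\rho_0$. Now $|q|$ is bounded away from one, so \eqref{eq:corr} gives $\kappa_\nu=o(\alpha)$. This region has probability at most $e^{-cd}$. Since $N\alpha=d$, its contribution is at most $Ne^{o(d)}e^{-cd}\le N^{-10}$.

\textbf{Case 3}: $\rho<\rho_0$. We always have $\kappa_0,\kappa_1\le C\alpha$. Given $\ip{u}{x}$, the variable $\ip{u'}{x}$ is Gaussian with variance at least $\rho^2/2$, and the slab in $\chi_2$ has width $\theta/t$. Hence $\kappa_2\le C\alpha\min\{\theta^{-1},(t\rho)^{-1}\}$. At most $d$ factors are of this kind, so
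\[
\prod_i\kappa_{\nu_i}\le(C\alpha)^k\,\theta^{-5}\max\{1,(t\rho)^{-1}\}^{d-5}.
\]
Integrate against the density of $\hat q$ and sum over $k$. The contribution is at most
\[
e^{Cd}\max\{\rho_0,1/t\}^{d-5},
\]
where $C$ does not depend on $\rho_0$. Since $t\to\infty$, a small enough $\rho_0$ makes this at most $e^{-d}\le N^{-10}$.

Thus \eqref{eq:tail} is at most $3N^{-10}$. The sum of the moduli of these tails over all choices of $V$ exceeds $1/N$ with probability $O(N^{-6})$.

\emph{The terms with $J=\emptyset$.} For $V=Z^b$, this term is $1-o(1)$ by Lemma~\ref{lem:plant}(a). It remains to bound the sum of the independent variables
\[
\Delta_n=\big|\E[M_0\Psi_n^0-M_1\Psi_n^1\mid\omega_n]\big|,\qquad n\in U\setminus\{p,p'\}.
\]
The measure $(|U|-2)\,\E[\Psi^b_n\mid\omega_n]\,d\gamma$ is the average over $u$ of the measure in Lemma~\ref{lem:plant}(b). After multiplication by $M_b$, its main term is $d\,\E_u\beta_u$ for both offsets, so the main terms cancel. Hence $\sum_n\E\Delta_n\le62/L+o(1)$. By \eqref{eq:low} and the martingale inequality,
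\[
\Big\|\sum_n(\Delta_n-\E\Delta_n)\Big\|_{L^{100}}\le\sqrt N\,\alpha N^{o(1)}\le N^{-0.3+o(1)}.
\]
One more application of Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frame} (Step 4)}

There are at most $2N^3$ choices of $U=[k]$, of the ordered pair $(p,p')$, and of $\beta$ or its reflection. With high probability, $\mathcal T$ holds and the conclusion of Lemma~\ref{lem:conc} holds for every choice in which the pair is regular. We work on this event and fix $U$.

Let $\mathcal D$ be the set of all atoms, with kink and active sets in $U$, that satisfy the requirements (F1) and (F3). We must prove (F2). Let $\mathcal C$ be the cone generated by their vectors. It is polyhedral, and hence closed. For a regular pair, Lemma~\ref{lem:atom} shows that
\[
B=\frac{4}{M_0Z^0}\sum_{b=0}^1M_b\,\E_{u,\iota}\big[\mathcal L^b_{u,\iota}\psi^b_{u,\iota}\big]
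\]
belongs to $\mathcal C$. The prefactor is at most $21$, and $21\cdot63/L<1/6$. Since $s_1=-s_0$, equation \eqref{eq:pinned} and Lemmas~\ref{lem:atom} and~\ref{lem:conc} give
\begin{equation}\label{eq:two}
\|B-s_0(e_p+\varrho e_{p'})\|_1\le\tfrac16,\qquad0\le\ip{z}{B}\le200\delta .
\end{equation}
Reflecting $\beta$ gives such a vector for the other value of $s_0$.

Let $0\ne r\in\R^U$ have nonnegative inner product with all of $\mathcal C$. Choose $p_0\in U$ with the largest $|z_{p_0}|$. Among the marks in $U$ of the opposite sign, let $z_{p_1}$ have the largest modulus. By (T1) and (T3), $|z_{p_0}|\le2|z_{p_1}|$. Write $r=\lambda z_U+r'$ with $r'_{p_0}=0$. Using \eqref{eq:two} with both signs, we find for every regular pair
\[
|r'_p+\varrho\,r'_{p'}|\le\Delta:=\tfrac16\|r'\|_\infty+200\delta\max\{\lambda,0\}.
\]
If $z_pz_{p_0}<0$, then $(p,p_0)$ is regular, so $|r'_p|\le\Delta$. In particular $|r'_{p_1}|\le\Delta$. If $z_pz_{p_0}>0$, then $(p,p_1)$ is regular, so $|r'_p|\le3\Delta$. Therefore $\|r'\|_\infty\le3\Delta$, that is,
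\[
\|r'\|_\infty\le1200\,\delta\max\{\lambda,0\}.
\]
Since $r\ne0$, this forces $\lambda>0$. It follows that $\|r/\lambda-z_U\|\le1200\sqrt N\delta\le N^{-6}$, which is (F2). \qed

\section{Conclusions}\label{sec:concl}

For one-hidden-layer ReLU networks on Gaussian inputs with $d^5\le N\le e^{o(d)}$, bad basins disappear at width exactly $N$, for almost all labels. The classical width condition is thus necessary on typical data, and having many more parameters than samples does not by itself remove spurious valleys. An explanation of successful training at smaller widths has to use more than a parameter count, for example the initialization or the heights of the barriers.

The results have limits. They are asymptotic, with very large constants. We give no lower bound on the barriers around our basins, and we do not claim that training from a random initialization reaches them. The exceptional set $\mathcal H$ could contain special label vectors, such as exactly binary ones. The proof also uses the hidden biases and the condition $N\ge d^5$. It would be interesting to know whether the transition width is still $N$ without biases, or when $N$ is proportional to $d$.

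\end{document}
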